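\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{prf}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ball}{\mathfrak{B}}
\DeclareMathOperator{\tow}{tow}

\begin{document}
\begin{frontmatter}

\title{Iterated-Logarithm Windows for Decentralized Reference Governors in String-Stable Cascades with Unit-Gain Scalar Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how local an invariant set can be if it is to replace the centralized maximal output admissible set (MOAS) of a cascade of $M$ linear subsystems. The subsystems are disturbance-free and are drawn from a finite library. They are coupled through scalar signals with unit static gain, as in flow networks and platoons, and are string stable with a quadratic frequency roll-off. In steady state the coupling signal is unaffected by the local references and has one common admissible interval. For every $\eps>0$, an invariant polytope is constructed that lies between the MOAS and its $(1-\eps)$-multiple. Each of its inequalities involves only subsystems within $O(\eps^{-2}+\log^*M)$ links, where $\log^*$ is the iterated logarithm. This gives a recursively feasible decentralized reference governor with almost the centralized domain of operation. The order $\log^*M$ cannot be improved. For chains of identical subsystems that violate an explicit positivity condition, for instance through complex dominant poles, every invariant set or tube with windows of fixed length loses a factor exponential in $M$, even if it is nonconvex and time-varying. Windows of order $\log^*M$ are then necessary, whereas products of sets over disjoint clusters need clusters of order at least $\log M$. The results are illustrated on a cascade of tanks.
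\end{abstract}
\end{frontmatter}

\section{Introduction}

A Reference Governor (RG) enforces constraints on a stabilized plant by changing its reference only when the state and the new reference lie in an invariant admissible set \cite{GKT,survey}. The largest such set is the Maximal Output Admissible Set (MOAS) \cite{GT}. In a large plant its inequalities may involve the states of all subsystems. Distributed governors \cite{CGT} and distributed predictive controllers therefore need a substitute that can be computed and checked locally.

Aghaei, Daeichian and Puig \cite{ADP} proposed such a substitute for cascades, with water networks as one motivation. Their Algorithm~1 runs down the cascade and treats the sets already found as disturbance bounds for the next subsystem. They observe that it may fail unless the upstream sets are shrunk. This raises the question studied here: is that loss caused by the particular algorithm, or by locality itself? The earlier work closest to this question is the following.

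\begin{itemize}
\item Most compositional methods produce a Cartesian product of subsystem sets \cite{ADP,RKF,NO}. For product sets, global invariance is equivalent to local robust invariance; see \cite{Dekkaki} for a recent continuous-time theorem. This does not say how much of the MOAS is retained.
\item Overlapping subsystems were used in \cite{DL} to approximate invariant sets of cascades, and contracts made of linear inequalities over several time steps were studied in \cite{SBJ}. Locality radii for given predictive control problems are computed in \cite{LA}. To our knowledge, no earlier work determines how the required overlap grows with the length of a unit-gain cascade.
\item The MOAS is determined by a finite prediction horizon, for which bounds are available \cite{GT,OK}. A short horizon would give locality. With unit static gain, however, a perturbation can travel through the whole cascade, so the decay on which these bounds rest is not uniform in its length.
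\item In string stability, peak bounds are usually passed from one subsystem to the next by requiring a nonnegative impulse response \cite{SH,Lunze}. This excludes loops with complex dominant poles. Yet the response of the whole string can stay bounded without positivity, as is known from difference schemes \cite{Thomee,DS,CF}.
\end{itemize}

The paper considers disturbance-free cascades with scalar coupling of unit static gain. The subsystems come from a finite library, have a quadratic frequency roll-off, and share a steady-state interval that is independent of the local references (Assumptions \ref{A1} and \ref{A2}). In this setting the contributions are:

\begin{itemize}
\item An invariant polytope is constructed that contains $(1-\eps)$ times the centralized MOAS and uses windows of length $O(\eps^{-2}+\log^*M)$ (Theorem \ref{T1}). For fixed $\eps$ it has at most $(\log M)^{1+o(1)}$ inequalities per subsystem. The subsystems may differ, and the cascade may split and merge.
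\item A governor based on this set is shown to be recursively feasible and to reach constant references that are admissible with a margin in finite time (Theorem \ref{T2}).
\item A matching lower bound is proved for chains of identical subsystems whose coupling transfer function violates $|G(\lambda)|\le G(|\lambda|)$ beyond its pole radius (Theorem \ref{T3}). It covers all sets and tubes defined by conditions on windows of the state and reference. For these chains the least window length is $\Theta(\log^*M)$, although the centralized MOAS contains a ball of radius independent of $M$.
\end{itemize}

Several tools are borrowed. Lemma \ref{Lker} is a standard Fourier estimate of the kind found in \cite{Thomee,DS,CF}. Invariance is proved by induction over several time steps, as in \cite{SSS}. The inequality $|f(\zeta)|\le f(|\zeta|)$ is central to De Angelis's work on spectral radii of nonnegative polynomial matrices and on positivity of powers \cite{DA1,DA2}. The lower bound uses a quantitative form of facial reduction \cite{BW}. The order $\log^*$ is familiar from distributed colouring \cite{CV,Linial}, but those arguments are not used here.

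Section \ref{S2} states the problem. Section \ref{S3} gives the construction, its properties and the lower bound. Section \ref{S4} applies the results to a cascade of tanks, and Section \ref{S5} concludes.

\textbf{Notations:} For vectors, $\|\cdot\|$ is the maximum norm and $\Ball$ is its unit ball. For sequences, $*$ is convolution, $\Delta h(k)=h(k)-h(k-1)$ and $h^-=\max(-h,0)$. Set $\tow(0)=1$ and $\tow(\ell+1)=e^{\tow(\ell)}$, and let $\log^*x$ be the least $\ell$ with $\tow(\ell)\ge x$. The positive constants $c$ and $C$ may change from line to line. They depend only on the subsystem models, and never on $M$, $\eps$ or the interconnection.

\section{Problem Statement}\label{S2}
\subsection{Problem Definition}

Consider the locally stabilized subsystems
\begin{equation}\label{sys}
z^i(k+1)=\Phi_iz^i(k)+\Psi_iq^i(k)+\Gamma_ig^i,\qquad y^i=\Upsilon_iz^i,\qquad q^i=\sum_{j=0}^{i-1}a_{ij}y^j,
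\end{equation}
for $i=1,\dots,M$. Here $z^i$ is the closed-loop state, $g^i$ is the local reference, and $q^i$ and $y^i$ are the scalar inlet and outlet signals. The signal $y^0=g^0$ is the reference at the head of the cascade. The weights satisfy $a_{ij}\ge0$ and $\sum_ja_{ij}=1$. The cascade is a \emph{chain} if $q^i=y^{i-1}$ for all $i$.

State and input constraints are written as $(z^i,g^i)\in\mathbb X^i$, where $\mathbb X^i$ is a compact polytope with the origin in its interior. Let $X$ collect all states and references, and let $X(k+1)=\mathcal AX(k)$ be the dynamics with frozen references. The centralized MOAS is
\[
\mathbb O=\{X(0):\ (z^i(k),g^i)\in\mathbb X^i\text{ for all }i\ge1,\ k\ge0\}.
\]
A set $\mathbb S$ is \emph{invariant} if $\mathcal A\mathbb S\subseteq\mathbb S$.

\begin{definition}[Local set]\label{D1}
The window $\mathcal W_r(i)$ consists of $i$ and the nodes $j\ge0$ from which $i$ is reached through at most $r-1$ links. A set is $r$-local if it has the form
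\[
\{X:\ X|_{\mathcal W_r(i)}\in\mathbb K_i,\ i=0,\dots,M\}
\]
with arbitrary sets $\mathbb K_i$.
\end{definition}

In a chain a window consists of at most $r$ consecutive nodes. Product sets, including those of \cite{ADP}, are the case $r=1$.

\subsection{Assumptions}

Let $G_i(\lambda)=\Upsilon_i(\lambda I-\Phi_i)^{-1}\Psi_i$, $\bar x_i=(I-\Phi_i)^{-1}\Psi_i$ and $\Theta_i=(I-\Phi_i)^{-1}\Gamma_i$.

\begin{assumption}\label{A1}
The models $(\Phi_i,\Psi_i,\Gamma_i,\Upsilon_i,\mathbb X^i)$ belong to a fixed finite library, and:
\begin{enumerate}
\item $\Phi_i$ is Schur;
\item $G_i(1)=1$ and $\Upsilon_i\Theta_i=0$;
\item $|G_i(e^{\ii\theta})|\le e^{-\gamma_0\theta^2}$ for $|\theta|\le\pi$ and some $\gamma_0>0$.
\end{enumerate}
\end{assumption}

Condition 2 is a conservation law. In steady state the outflow equals the inflow, whatever the local set-point. Condition 3 is frequency-domain string stability, with a single nondegenerate maximum at zero frequency.

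\begin{assumption}\label{A2}
There are an interval $\mathbb I=[-y_-,y_+]$, common to the library, and polytopes $\mathbb G^i$ such that $(\bar x_iq+\Theta_ig,\,g)\in\mathbb X^i$ if and only if $q\in\mathbb I$ and $g\in\mathbb G^i$.
\end{assumption}

The interval represents a common flow capacity or speed limit. The assumption can always be met by adding sufficiently tight constraints $y^i\in\mathbb I$ and $g^i\in\mathbb G^i$, in which case $\mathbb O$ refers to the augmented constraints. We put $\mathbb G^0=\mathbb I$ and scale the coupling signal so that $y_-+y_+=1$.

\subsection{Decentralized Design Objective}

Given $0<\eps<1/2$, the aim is to find an $r$-local set $\mathbb S$ such that
\begin{equation}\label{goal}
\mathcal A\mathbb S\subseteq\mathbb S,\qquad(1-\eps)\mathbb O\subseteq\mathbb S\subseteq\mathbb O .
\end{equation}
The least $r$ for which this is possible is denoted by $r_\eps(M)$.

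\section{Proposed Approach}\label{S3}

The impulse response of $n$ consecutive subsystems has a negative part that is exponentially small in $n$. Such a response maps a nonnegative signal to a nonnegative signal, provided that the input cannot be nearly zero at a few consecutive instants and large nearby. We construct a finite family of affine filters whose joint nonnegativity forces this property on each of them. The family is then preserved along the cascade.

The estimates on impulse responses come first, followed by the filters, the algorithms and their properties. The lower bound closes the section.

\subsection{Design models and response estimates}

For frozen references, the variables $x^i=z^i-\Theta_ig^i$ satisfy
\begin{equation}\label{hom}
x^i(k+1)=\Phi_ix^i(k)+\Psi_iq^i(k),\qquad y^i=\Upsilon_ix^i,\qquad q^i=\sum_ja_{ij}y^j .
\end{equation}
Give node $0$ any model from the library, the weight $a_{00}=1$ and the constant state $x^0=\bar x_0g^0$. Then \eqref{hom} also holds for $i=0$.

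A path of length $d$ from $i$ is a sequence $\pi=(i_0,\dots,i_d)$ with $i_0=i$ and weight $a_\pi=\prod_la_{i_li_{l+1}}>0$. The weights of the paths of a given length sum to one. Write $j(\pi)=i_d$, and let $h_\pi$ be the impulse response of $G_{i_0}\cdots G_{i_{d-1}}$. It vanishes for $k<d$.

Fix $\rho<1$ larger than every spectral radius in the library. Then $\sum_k|h_\pi(k)|\rho^{-k}\le C^d$. Applying the variation of constants formula $n$ times gives, for every solution of \eqref{hom} and $k\ge k_1$,
\begin{equation}\label{exp}
\Big|y^i(k)-\sum_{|\pi|=n}a_\pi\sum_{l=n}^{k-k_1}h_\pi(l)\,y^{j(\pi)}(k-l)\Big|\le C^n\rho^{k-k_1}\sum_{|\pi|<n}a_\pi\|x^{j(\pi)}(k_1)\| .
\end{equation}

\begin{lemma}\label{Lker}
Write $\hat f(w)=\sum_kf(k)e^{wk}$. Consider a family of real sequences on $\mathbb Z$ that satisfy, with common constants,
\[
|f(k)|\le Ce^{-c|k|},\qquad \hat f(0)=1,\qquad|\hat f(\ii\theta)|\le e^{-c\theta^2}\quad(|\theta|\le\pi).
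\]
There are $n_0,s_0>0$ such that every convolution $h$ of $n\ge1$ members, with $\mu=\sum_kkh(k)$, satisfies:
\begin{enumerate}
\item[(a)] $|\Delta^lh(k)|\le Cn^{-(l+1)/2}e^{-c|k-\mu|/\sqrt n}$ for $l=0,1$;
\item[(b)] $h(k)\ge cn^{-1/2}$ if $|k-\mu|\le2$ and $n\ge n_0$;
\item[(c)] $\sum_kh^-(k)e^{s_0|k-\mu|}\le Ce^{-cn}$ if $n\ge n_0$.
\end{enumerate}
\end{lemma}

\begin{prf}
For a small $\omega_0>0$, the function $\phi=\log\hat h$ is analytic on $|w|\le2\omega_0$ and real on the real axis, with $\phi'(0)=\mu$ and $|\phi'''|\le Cn$. For real $|\omega|\le\omega_0$ and $|\theta|\le\pi$,
\[
cn\le\phi''(\omega)\le Cn,\qquad|\hat h(\omega+\ii\theta)|\le e^{\phi(\omega)-cn\theta^2}.
\]
These bounds are checked factor by factor, using Taylor's formula for small $\theta$ and uniform continuity for the remaining $\theta$. Fourier inversion gives
\[
\Delta^lh(k)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^w)^l\,\hat h(w)e^{-wk}\,d\theta,\qquad w=\omega+\ii\theta .
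\]
Taking $\omega=\pm\omega_0/\sqrt n$, with the sign of $k-\mu$, proves (a).

If $|k-\mu|\le c_1n$ with $c_1$ small, choose $\omega$ so that $\phi'(\omega)=k$. After rescaling $\theta$ by $\sqrt n$, dominated convergence gives, uniformly as $n\to\infty$,
\[
h(k)=e^{\phi(\omega)-\omega k}\,(2\pi\phi''(\omega))^{-1/2}(1+o(1)).
\]
So $h(k)>0$ in this range for $n\ge n_0$. If $|k-\mu|\le2$, the exponent is $O(1/n)$, which proves (b). If $|k-\mu|>c_1n$, take $\omega=\pm\omega_1$ with $\omega_1$ small and fixed. Then $|h(k)|\le e^{Cn\omega_1^2-\omega_1|k-\mu|}\le e^{-\omega_1|k-\mu|/2}$, and (c) follows with $s_0=\omega_1/4$.
\end{prf}

By Assumption \ref{A1}, the lemma applies to the impulse responses of the library.

\begin{lemma}\label{Lsm}
Under Assumption \ref{A1}, every solution with frozen references satisfies
\[
\|X(k)\|\le C\|X(0)\|,\qquad\|x^i(k)-\bar x_iy^i(k)\|+|y^i(k)-q^i(k)|\le\frac{C\|X(0)\|}{\sqrt{k+1}} .
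\]
In particular $c\Ball\subseteq\mathbb O\subseteq C\Ball$.
\end{lemma}

\begin{prf}
Schwarz's lemma gives $|G_i(1/\zeta)|\le|\zeta|$ in the unit disc. Since $G_i(1)=1$, each impulse response has mean at least $1$. Along an infinite path, let $h_d$ be the response of the first $d$ links and $\mu_d$ its mean. Then $1\le\mu_{d+1}-\mu_d\le C$. We claim that
\begin{equation}\label{sumd}
\sum_{d\ge0}|\Delta^lh_d(k)|\le C(k+1)^{-l/2},\qquad l=0,1,\quad k\ge0.
\end{equation}
It suffices to consider $k\ge2$, when only $1\le d\le k$ contribute. By Lemma \ref{Lker}(a), the terms with $\mu_d\le k/2$ total at most $Cke^{-c\sqrt k}$. The other terms have $d\ge ck$, and they total at most $Ck^{-(l+1)/2}\sum_de^{-c|k-\mu_d|/\sqrt k}\le Ck^{-l/2}$.

Subtracting an equilibrium, we may assume $g^0=0$. Then $y^i=\sum_\pi a_\pi\,h_\pi*f_{j(\pi)}$, where the sum is over paths of all lengths and $f_j(k)=\Upsilon_j\Phi_j^kx^j(0)$ for $k\ge0$. Since $|f_j(k)|\le C\rho^k\|X(0)\|$, averaging \eqref{sumd} over paths gives $|\Delta^ly^i(k)|\le C(k+1)^{-l/2}\|X(0)\|$. The same holds for $q^i$.

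The variable $e^i=x^i-\bar x_iq^i$ obeys $e^i(k+1)=\Phi_ie^i(k)-\bar x_i\Delta q^i(k+1)$, and $y^i-q^i=\Upsilon_ie^i$. Both estimates follow, and the first gives $c\Ball\subseteq\mathbb O$. The constraints bound $z^i$ and $g^i$ for $i\ge1$, and they bound $g^0=\lim_ky^1(k)$ as well.
\end{prf}

\subsection{A family of filters}\label{ss32}

Fix $s\in(0,1/2]$ such that $\vartheta=1+2s$ satisfies $\rho\vartheta<1$ and $\vartheta\le e^{s_0}$, with $s_0$ given by Lemma \ref{Lker} for the library. Given $\eta\in(0,1)$, put
\[
m=\max\{2,\log^*(1/\eta)\},\qquad\gamma=\frac s{2m},\qquad\alpha=\frac\gamma{10},\qquad\vartheta_l=1+s+2l\gamma,
\]
so that $\vartheta_m=\vartheta\le2$. Starting from $\sigma_0=\eta$, define for $l=1,\dots,m$
\begin{equation}\label{par}
D_l=\Big\lceil\frac2\alpha\log\frac{12}{\alpha\gamma\sigma_{l-1}}\Big\rceil,\qquad\delta_l=\frac\gamma{D_l},\qquad\sigma_l=\frac{\alpha\delta_l}6 .
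\end{equation}
For $p=0,\dots,D_l$ let $t_{l,p}=\vartheta_{l-1}+\gamma+p\delta_l$. Let $\kappa_{l,p}=6(1-\alpha)^p$ for $p<D_l$, and $\kappa_{l,D_l}=0$. Since $De^{-\alpha D/2}\le2/(e\alpha)$ for all $D$, the choice of $D_l$ gives
\begin{equation}\label{last}
\kappa_{l,D_l-1}\le\delta_l\sigma_{l-1}/2 .
\end{equation}

For a real sequence $u$, set $u_{-1}\equiv1$, $u_0=u$ and
\begin{equation}\label{rec}
u_l(k)=t_{l,p}\,u_{l-1}(k)-u_{l-1}(k\pm1)+\kappa_{l,p}\,u_{l-2}(k),\qquad l=1,\dots,m .
\end{equation}
At each level a sign and an index $p$ are chosen. The family $\mathcal F$ consists of the affine maps $F:u\mapsto u_l$ for $0\le l\le m$ and all choices.

Each $F\in\mathcal F$ has an \emph{envelope} $F^\sharp$. If $l<m$, then $F^\sharp=F$. If $l=m$, then $F^\sharp u=2u_{m-1}+\kappa_{m,p}u_{m-2}$.

Write $Fu=P_Fu+F0$, where $P_F$ is linear. By induction, $P_F$ is a nonnegative combination of products of at most $m$ \emph{elementary filters}
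\begin{equation}\label{elem}
u\mapsto\frac{t\,u(k)-u(k\pm1)}{t-1},\qquad1+s\le t\le2 .
\end{equation}
On constant sequences, $0\le P_F1\le P_{F^\sharp}1$ and $0\le F0\le F^\sharp0$.

Each level of \eqref{par} takes one logarithm, and this is the source of $\log^*$. Put $Y_l=12/(\alpha\gamma\sigma_l)$ and $A=216/(\alpha^3\gamma^2)$. Then $Y_l\le A\log Y_{l-1}$. Since $A\ge1+2\log A$, the numbers $Z_l=Y_l/A^2$ satisfy $Z_l\le\max\{1,\log Z_{l-1}\}$. Also $Z_0\le1/\eta$, so $Z_m\le1$. Consequently
\begin{equation}\label{size}
1/\sigma_m\le Cm^{10},\qquad|\mathcal F|\le(m+1)\prod_{l=1}^m2(D_l+1)\le(\log(1/\eta))^{1+o(1)}\quad(\eta\to0).
\end{equation}
The last bound uses $D_1\le Cm\log(m/\eta)$ and $D_l\le Cm\log(m\log(1/\eta))$ for $l\ge2$.

\begin{lemma}\label{Lhar}
Suppose that $Fu\ge0$ on an integer interval $[k',k'']$ for all $F\in\mathcal F$. Then, for all $F\in\mathcal F$:
\begin{enumerate}
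\item[(a)] $F^\sharp u(k\pm1)\le\vartheta F^\sharp u(k)$ on $[k',k'']$, and $Fu\le F^\sharp u$ on $[k'+1,k''-1]$;
\item[(b)] if also $\eta\le u\le1$ on $[k',k'']$, then on $[k'+2,k''-2]$
\[
F^\sharp u(k)\le Cm^{10}\big(Fu(k-1)+Fu(k)+Fu(k+1)\big).
\]
\end{enumerate}
\end{lemma}

\begin{prf}
The choice $p=D_{l+1}$ in \eqref{rec} gives, on $[k',k'']$,
\begin{equation}\label{slope}
u_l(k\pm1)\le\vartheta_{l+1}u_l(k),\qquad-1\le l<m,
\end{equation}
the case $l=-1$ being trivial. Part (a) follows from this and from $t_{m,p}\le2$.

For (b), fix $k\in[k'+2,k''-2]$. First,
\begin{equation}\label{six}
u_l(k\pm1)\le\vartheta_lu_l(k)+6u_{l-1}(k),\qquad0\le l<m .
\end{equation}
For $l=0$ this holds because $u\le1$. For $l\ge1$ it follows by combining two consequences of \eqref{rec} and \eqref{slope}:
\[
u_l(k\pm1)\le4u_{l-1}(k)+\vartheta_l\kappa_{l,p}u_{l-2}(k),\qquad\kappa_{l,p}u_{l-2}(k)\le u_l(k)+u_{l-1}(k).
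\]

Now let $1\le l\le m$ and fix the choices below level $l$. Write $e=u_{l-2}$ and $v=u_{l-1}$, and assume inductively that $v(k)\ge\sigma_{l-1}e(k)>0$. This is true for $l=1$. By time reversal we may take the sign $+$ at level $l$. Let $w_p$ be the sequence $u_l$ with index $p$, and drop the subscript $l$ from $D$, $\delta$ and $\kappa$. We claim that
\begin{equation}\label{two}
w_p(k)+w_p(k+1)\ge\tfrac12\alpha\delta\,v(k)=3\sigma_lv(k).
\end{equation}

If $p=0$, then \eqref{six} gives $w_0(k)\ge\gamma v(k)$. If $p=D$, then \eqref{last} and the induction hypothesis give
\[
w_D(k)=w_{D-1}(k)+\delta v(k)-\kappa_{D-1}e(k)\ge\delta v(k)/2 .
\]

Let $0<p<D$. By \eqref{slope}, $v(k+1)\ge v(k)/2>0$. So if \eqref{two} fails, then $w_p\le\alpha\delta v$ at both $k$ and $k+1$. Put $b=\kappa_{p-1}-\kappa_p$, so that $\kappa_p-\kappa_{p+1}\ge(1-\alpha)b$. At both instants,
\[
0\le w_{p-1}=w_p-\delta v+be,\qquad0\le w_{p+1}\le w_p+\delta v-(1-\alpha)be,
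\]
and therefore
\[
1-\alpha\le\frac{be}{\delta v}\le\frac{1+\alpha}{1-\alpha}.
\]
Thus $e/v$ decreases from $k$ to $k+1$ by a factor of at most $(1+\alpha)/(1-\alpha)^2<1+5\alpha$. On the other hand, $w_p(k)\le\alpha\delta v(k)$ and $p\ge1$ imply $v(k+1)\ge(\vartheta_{l-1}+\gamma)v(k)$, while $e(k+1)\le\vartheta_{l-1}e(k)$. So the factor is at least $1+\gamma/2=1+5\alpha$. This contradiction proves \eqref{two}.

If $l<m$, then $w_p(k+1)\le2w_p(k)$, so $w_p(k)\ge\sigma_lv(k)$ and the induction continues. At $l=m$ we have $F^\sharp u(k)\le3v(k)+w_p(k)$, and (b) follows from \eqref{two} and \eqref{size}. For members of lower level, (b) is trivial.
\end{prf}

\subsection{Decentralized admissible set and governor}

Put
\[
\beta_i=1-\frac{3\eps}4+\frac{i\eps}{4M},\qquad\eta=\frac{\eps\min(y_-,y_+)}{4M},
\]
and let $\mathcal F$ be the family for this $\eta$. Fix $B\ge1$ such that, throughout the library,
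\[
B\ge\|\bar x_i\|,\qquad B\ge2\sum_{l\ge1}\|\Phi_i^{l-1}\Psi_i\|\vartheta^l .
\]
For a solution of \eqref{hom}, a \emph{bound} $\beta\in\mathbb R$, and a filter or envelope $F$, define for $k\ge m$
\[
y^i_F=F(\beta-y^i),\qquad q^i_F=F(\beta-q^i),\qquad x^i_F=P_F(\beta\bar x_i-x^i)+(F0)\bar x_i .
\]
When the same $\beta$ is used at every node, these signals again solve \eqref{hom}.

The \emph{certificate} $\mathcal C^i(k)$ consists of the inequalities
\begin{subequations}\label{cert}
\begin{align}
y^i_F(k)&\ge0,\label{ca}\\
\|x^i_F(k)\|&\le B\,q^i_{F^\sharp}(k),\label{cb}
\end{align}
\end{subequations}
for all $F\in\mathcal F$. They are imposed on the solution $X$ with $\beta=\beta_iy_+$, and on the solution $-X$ with $\beta=\beta_iy_-$. The two cases are symmetric, and the proofs treat the first. They amount to finitely many affine inequalities in $X(0)$.

Two properties will be used. First, \eqref{cert} stays true when $\beta$ is increased, because $0\le P_F1\le P_{F^\sharp}1$ and $B\ge\|\bar x_i\|$. Second, suppose that \eqref{ca} holds at all nodes on $[k_1-1,k]$, and take $\beta=\beta_iy_+$. Then $q^i_F\ge0$ on this interval for all $F$. Lemma \ref{Lhar}(a) gives $q^i_F(k-l)\le\vartheta^lq^i_{F^\sharp}(k)$ for $1\le l\le k-k_1$. By variation of constants,
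\begin{equation}\label{state}
\|x^i_F(k)\|\le C\rho^{k-k_1}\|x^i_F(k_1)\|+\tfrac12B\,q^i_{F^\sharp}(k).
\end{equation}

The horizons depend on one sufficiently large constant $C_1$, determined by the library:
\begin{equation}\label{hor}
n=\lceil C_1(m+\log(1/\eps))\rceil,\quad T=\lceil C_1n\rceil,\quad T_0=\lceil C_1\eps^{-2}\rceil,\quad T_1=T_0+2T .
\end{equation}
In the estimates that fix $C_1$, the constants $c$ and $C$ do not depend on it.

\begin{algorithm}[h]
\caption{Decentralized computation of the admissible set $\mathbb S$}
Each node $i$ writes the following conditions on the frozen-reference prediction as inequalities in $X(0)$:
\begin{enumerate}
\item[1)] $g^i\in(1-\eps/2)\mathbb G^i$;
\item[2)] $(z^i(k),g^i)\in\mathbb X^i$ for $0\le k\le T_1$, if $i\ge1$;
\item[3)] $\mathcal C^i(k)$ for $T_1\le k<T_1+T$.
\end{enumerate}
The set $\mathbb S$ is the solution set of all these inequalities.
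\end{algorithm}

\begin{algorithm}[h]
\caption{Decentralized reference governor}
At each time step the nodes act in turn. Node $i$ does the following:
\begin{enumerate}
\item[1)] It finds the point $\hat g^i$ of $(1-2\eps)\mathbb G^i$ nearest to its requested reference in Euclidean distance.
\item[2)] It reads the current states and references in the windows that contain $i$.
\item[3)] It replaces $g^i$ by $g^i+\tau(\hat g^i-g^i)$, with the largest $\tau\in[0,1]$ that preserves the inequalities of $\mathbb S$ involving $g^i$.
\end{enumerate}
\end{algorithm}

\begin{remark}
Algorithm 1 needs no projection, Minkowski sum or fixed-point iteration. Algorithm 2 is the scalar governor of \cite{GKT}, applied at each node. Nodes that share no window can act simultaneously, as in \cite{CGT}. For an $r$-local set on a chain, $r$ turns per time step are enough.
\end{remark}

\subsection{Properties of the Proposed Approach}

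\begin{lemma}\label{Lind}
Let $k-T\ge m$. If the certificates of all nodes hold on $[k-T,k-1]$, then they hold at time $k$.
\end{lemma}

\begin{prf}
The signals of node $0$ are constant, so let $i\ge1$. Use the bound $\beta=\beta_iy_+$ at every node $j\le i$. The assumed inequalities remain valid with this bound. Fix $F\in\mathcal F$, put $k_1=k-T+2$, and apply \eqref{exp} to the solution $x_F$.

To estimate the right-hand side of \eqref{exp}, let $V_d=\sum_{|\pi|=d}a_\pi y^{j(\pi)}_{F^\sharp}(k_1)$. By \eqref{cb},
\[
\sum_{|\pi|=d}a_\pi\|x_F^{j(\pi)}(k_1)\|\le BV_{d+1}.
\]
The envelope $F^\sharp$ is a nonnegative combination of members of $\mathcal F$ that are their own envelopes. Hence $\|x^j_{F^\sharp}(k_1)\|\le Bq^j_{F^\sharp}(k_1)$, and so $V_d\le CV_{d+1}$. It follows that
\begin{equation}\label{main}
y^i_F(k)\ge\sum_{|\pi|=n}a_\pi\Big[\sum_{l=n}^{T-2}h_\pi(l)\,y_F^{j(\pi)}(k-l)-C^n\rho^T\,y^{j(\pi)}_{F^\sharp}(k_1)\Big].
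\end{equation}

Fix $\pi$ and write $j=j(\pi)<i$. The identity belongs to $\mathcal F$, so $y^j\in\beta_j\mathbb I$ on $[k-T,k-1]$. Therefore $u=\beta-y^j$ lies in $[\eta,1]$ there, and Lemma \ref{Lhar} applies to it.

Let $l_0$ be the integer nearest to the mean of $h_\pi$. By Lemma \ref{Lker}(b), $h_\pi(l)\ge cn^{-1/2}$ for $|l-l_0|\le1$. These three indices are at least $n$, because $h_\pi$ is positive there. They are at most $T-2$, because $l_0\le Cn$. Put $E=y^j_{F^\sharp}(k-l_0)\ge0$.

By Lemma \ref{Lhar}(b), these three terms contribute at least $cn^{-1/2}m^{-10}E$ to the bracket in \eqref{main}. By Lemma \ref{Lhar}(a),
\[
0\le y^j_F(k-l)\le y^j_{F^\sharp}(k-l)\le\vartheta^{|l-l_0|}E,\qquad n\le l\le T-2 .
\]
Using Lemma \ref{Lker}(c) for the negative terms, the bracket is at least
\[
\big(cn^{-1/2}m^{-10}-Ce^{-cn}-C^n(\rho\vartheta)^T\big)E .
\]
For large $C_1$ we have $m\le n$ and $C^n(\rho\vartheta)^T\le e^{-n}$, and this expression is nonnegative. Thus \eqref{ca} holds at time $k$ at all nodes.

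Inequality \eqref{state} is now available. Moreover $\|x^i_F(k_1)\|\le Bq^i_{F^\sharp}(k_1)\le B\vartheta^Tq^i_{F^\sharp}(k)$. This gives \eqref{cb} once $C(\rho\vartheta)^T\le1/2$.
\end{prf}

\begin{theorem}[Recovery of the centralized MOAS]\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, the set $\mathbb S$ of Algorithm 1 is a polytope that satisfies \eqref{goal}. It is $r$-local with
\[
r\le C(\eps^{-2}+\log^*M).
\]
For fixed $\eps$, each node has at most $(\log M)^{1+o(1)}$ inequalities.
\end{theorem}

\begin{prf}
\textit{i) Locality and size.} The conditions of node $i$ involve $x^i$ and $q^i$ up to time $T_1+T+m-1$. A signal crosses at most one link per step, so $\mathbb S$ is $r$-local with $r=T_1+T+m+1$. Since $m\le\log^*M+C/\eps$, the bound on $r$ follows from \eqref{hor}. Each node has at most $C(T_1+T|\mathcal F|)$ inequalities, and \eqref{size} gives the stated count.

\textit{ii) Admissibility and invariance.} Let $X(0)\in\mathbb S$, so that $\|X(0)\|\le C$. By Lemma \ref{Lind}, the certificates hold for all $k\ge T_1$. In particular $y^i(k)\in(1-\eps/2)\mathbb I$, and Assumption \ref{A2} gives
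\[
(\bar x_iy^i(k)+\Theta_ig^i,\ g^i)\in(1-\eps/2)\mathbb X^i .
\]
By Lemma \ref{Lsm}, this point is within $C/\sqrt{T_0}$ of $(z^i(k),g^i)$. For large $C_1$ it follows that $(z^i(k),g^i)\in\mathbb X^i$. Hence $X(0)\in\mathbb O$. Since the constraints and the certificates hold at all later times, $X(1)\in\mathbb S$.

\textit{iii) Inclusion of $(1-\eps)\mathbb O$.} Let $X(0)\in(1-\eps)\mathbb O$. Condition 2) of Algorithm 1 is clear. By Lemma \ref{Lsm} and Assumption \ref{A2},
\begin{equation}\label{seven}
y^j(k)\in(1-\tfrac78\eps)\mathbb I,\qquad g^j\in(1-\tfrac78\eps)\mathbb G^j\qquad(k\ge T_0)
\end{equation}
for $j\ge1$. The same holds for $j=0$, because $y^1(k)\to g^0$. This gives condition 1).

Fix $i$, take $\beta=\beta_iy_+$, and put $\eps_1=\eps y_+/16$. Then $u^j=\beta-y^j$ lies in $[2\eps_1,1]$ for all $j$ and all $k\ge T_0$. Set $\tilde u^j(k)=u^j(\max\{k,T_0\})$ for $k\in\mathbb Z$. Let $Q$ be a product of at most $m\le n$ elementary filters. Apply \eqref{exp} to the solution $\beta\bar x-x$ with $k_1=T_0$, complete the convolutions, and apply $Q$. For $k\ge T_0+T$ this gives
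\[
\Big|Qu^j(k)-\sum_{|\pi|=n}a_\pi\big((Qh_\pi)*\tilde u^{j(\pi)}\big)(k)\Big|\le C^n\rho^T\le e^{-n},
\]
where the paths start from $j$.

The frequency response of an elementary filter has modulus at most $e^{\theta^2/s^2}$. Fix an integer $n_1\ge1+1/(\gamma_0s^2)$, and group each factor of $Q$ with $n_1$ factors of $h_\pi$. This is possible when $C_1\ge n_1$. The groups and the remaining single factors satisfy the hypotheses of Lemma \ref{Lker} with common constants, and there are at least $n/n_1$ of them. So $Qh_\pi$ has sum $1$, and its negative part has sum at most $Ce^{-cn}$. Therefore
\[
Qu^j(k)\ge2\eps_1-Ce^{-cn}-e^{-n}\ge\eps_1\qquad(k\ge T_0+T).
\]

Taking nonnegative combinations gives $y^j_F(k)\ge\eps_1F1$ for all $j$ and $F$, which proves \eqref{ca}. It also gives $q^i_{F^\sharp}(k)\ge\eps_1F^\sharp1\ge\eps_1F1$. By Lemma \ref{Lsm}, $\|x^i_F\|\le C^mF1$ at all times. Now \eqref{state}, with $k_1=T_0+T+1$, proves \eqref{cb} for $k\ge T_1$, because $C^m\rho^{T-1}\le\eps_1/2$ for large $C_1$. So condition 3) holds.
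\end{prf}

\begin{theorem}[Recursive feasibility and convergence]\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and start Algorithm 2 from a point of $\mathbb S$. Then it remains feasible and the constraints hold at all times, for arbitrary requested references. Suppose further that the initial references lie in $(1-2\eps)\mathbb G^i$ and that the requests are eventually constant. Then every $g^i$ reaches $\hat g^i$ in finite time, and the state converges to the corresponding equilibrium.
\end{theorem}

\begin{prf}
The choice $\tau=0$ is always feasible. Each update keeps $X$ in $\mathbb S$, and so does each step of the plant, by invariance. This proves the first statement.

Once the requests are constant, each $g^i$ moves monotonically along a segment in $(1-2\eps)\mathbb G^i$, so it converges. The state matrix of the cascade is Schur, so $X$ converges to an equilibrium $X_\infty$. By Assumption \ref{A2}, $X_\infty\in(1-2\eps)\mathbb O$. By convexity and Lemma \ref{Lsm}, $X_\infty+c\eps\Ball\subseteq(1-\eps)\mathbb O\subseteq\mathbb S$. Hence every update of size at most $c\eps/2$ is eventually feasible. The actual updates tend to zero and $\tau$ is maximal, so eventually $\tau=1$.
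\end{prf}

\begin{remark}
Suppose that a disturbance of norm at most $\bar w$ enters each state equation. By Lemma \ref{Lker}(a), every $h_\pi$ has $\ell_1$ norm at most $C$, so the state deviates from the nominal one by at most $CM\bar w$. Running the governor on the nominal model with the set $(1-\eps)\mathbb S$ is therefore safe for $\bar w\le c\eps/M$. A factor $1/M$ cannot be avoided in general, since constant offtakes add up along a chain.
\end{remark}

\subsection{Necessity of growing windows}\label{ss35}

From now on the cascade is a chain of identical subsystems $(\Phi,\Psi,\Upsilon)$ of order $\nu$, with $\Phi$ Schur and $G(1)=1$. Let $\rho_G$ be the largest modulus of a pole of $G$. The hypothesis of the lower bound is
\begin{equation}\label{N}
|G(\lambda_*)|>G(|\lambda_*|)\qquad\text{for some }\lambda_*\in\mathbb C\text{ with }|\lambda_*|>\rho_G .
\end{equation}
It holds whenever $\rho_G$ is positive and is not itself a pole, as one sees by taking $\lambda_*$ near a dominant pole.

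The proof converts a local tube into a set of polynomials that is almost closed under an averaging relation. The degree is then lowered one unit at a time. Each reduction costs a bounded number of logarithms in accuracy.

Put $t_*=|\lambda_*|$, and let $J$ be the closed interval with endpoints $1$ and $t_*$. We may assume that $G>0$ on $J$. Otherwise, let $t_0$ be the zero of $G$ in $J$ nearest to $1$. Since $G$ does not vanish identically on $|\lambda|=t_0$, condition \eqref{N} also holds on a circle whose radius is close to $t_0$ on the side of $1$.

Define
\[
\psi_0(\lambda)=\frac1\lambda,\qquad\psi_1(\lambda)=\frac1{\lambda G(\lambda)},\qquad\psi_j^t=\frac{\psi_j}{\psi_j(t)}\quad(t\in J).
\]
Moving $\lambda_*$ slightly outward, we find a closed disc $U$ of positive radius and a number $\kappa<1$ such that
\begin{equation}\label{U}
|\psi^{t_*}_j|\le\kappa\quad\text{on }U,\qquad j=0,1 .
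\end{equation}
Fix a circle that encloses $J$, $U$ and the poles of $\psi_0$ and $\psi_1$, at distance at least $1$ from all of them. For functions of $\lambda$, $\|\cdot\|$ denotes the maximum modulus on this circle.

For polynomials $P,P_0,P_1$, the maximum principle and Cauchy's estimate give $|P|\le\|P\|$ and $|P'|\le C\|P\|$ on $J$. They also give
\begin{equation}\label{mp}
|P+\psi_0P_0+\psi_1P_1|\le C\,\|P+\psi_0P_0+\psi_1P_1\|\qquad\text{on }J\cup U,
\end{equation}
after multiplication by the least common denominator of $\psi_0$ and $\psi_1$. These constants do not depend on the degrees.

\begin{definition}
A $(d,t,\xi)$-family is a compact set $\mathcal P$ of real polynomials of degree at most $d$, with $\max_{\mathcal P}\|P\|=1$, that has the following property. For every $P\in\mathcal P$ there are children $P_0,P_1\in\mathcal P$ and weights $p_0,p_1\ge0$ with $p_0+p_1=1$ such that
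\begin{equation}\label{fam}
\|P-p_0\psi_0^tP_0-p_1\psi_1^tP_1\|\le\xi .
\end{equation}
\end{definition}

There is no such family with $d=-1$.

\begin{lemma}\label{Lred}
Let $N$ be a sufficiently large integer, with a threshold independent of $d$. Suppose that a $(d,t,\xi)$-family exists with $t\in J$ and $\xi\le e^{-N^7}$. Then there is a $(d,t_*,C/N)$-family, or a $(d-1,t',C/N)$-family for some $t'\in J$.
\end{lemma}

\begin{prf}
\textit{i) Division.} Let $\zeta=\max_{\mathcal P}|P(t)|$. If $\zeta\le1/2$, replace each $P$ by $(P-P(t))/(\lambda-t)$. The largest norm of the new polynomials is at least $c$, and the error in \eqref{fam} is at most $\xi+C\zeta$. After normalization they form a $(d-1,t,C(\xi+\zeta))$-family. This proves the lemma if $\zeta\le1/N$.

\textit{ii) A tree of positive polynomials.} Let $\zeta>1/N$. Changing all signs if necessary, choose $P\in\mathcal P$ with $P(t)=\zeta$. Unfold \eqref{fam} from this root into a tree of depth $N^6$, keeping only the children of weight at least $N^{-5}$. By \eqref{mp}, at every inner vertex
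\[
\sum_jp_j(\zeta-P_j(t))\le\zeta-P(t)+C\xi ,
\]
and the terms on the left are nonnegative. So every vertex satisfies $\zeta-P(t)\le CN^6N^{5N^6}\xi\le1/(2N)$, and hence
\begin{equation}\label{posit}
\|P\|\ge P(t)\ge1/(2N).
\end{equation}
Give the weight of each discarded child to its sibling. Then \eqref{fam} holds at all inner vertices with error $CN^{-5}$.

\textit{iii) Moving the evaluation point.} Put $b=N^{-2}$ and $L=N^3$. We claim that there are $t'\in J$ and a vertex $P^\circ$ of depth at most $N^6-L$ such that:
\begin{itemize}
\item $P(t')\ge b$ for $P^\circ$ and its descendants in the next $L$ generations;
\item $t'=t_*$ or $P^\circ(t')\le2b$.
\end{itemize}
Choose a grid $t=t_0,t_1,\dots$ ending at $t_*$, with at most $CN^2$ steps, so fine that every $P\in\mathcal P$ changes by at most $b$ in one step. Suppose that all vertices of depth at most $N^6-lL$ satisfy $P(t_l)\ge b$. By \eqref{posit} this is true for $l=0$.

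If $t_l=t_*$, take the root. If some vertex of depth at most $N^6-(l+1)L$ has $P(t_l)\le2b$, take that vertex. Otherwise the supposition holds for $l+1$. Since $(CN^2+1)L\le N^6$, the process ends before the depth is exhausted. This proves the claim.

\textit{iv) Change of weights.} On the subtree of depth $L$ below $P^\circ$, define
\[
\tilde P=\frac{b\,P}{P(t')},\qquad\tilde p_j=p_j\,\psi^t_j(t')\,\frac{P_j(t')}{P(t')}\ge0 .
\]
Then $\|\tilde P\|\le1$, $\tilde P(t')=b$, and
\[
\tilde P-\sum_j\tilde p_j\psi_j^{t'}\tilde P_j=\frac b{P(t')}\Big(P-\sum_jp_j\psi^t_jP_j\Big).
\]
The right-hand side has norm at most $CN^{-5}$. Evaluating at $t'$ gives $|\tilde p_0+\tilde p_1-1|\le CN^{-3}$.

Normalize the weights, and multiply the polynomials at depth $l$ of the subtree by $1-l/L$. The leaves become zero and can serve as their own children. The result is a finite set that satisfies \eqref{fam} at $t'$ with error $CN^{-3}$.

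If $t'=t_*$, the largest norm in this set is at least $b$, and normalization gives a $(d,t_*,C/N)$-family. Otherwise $\|\tilde P^\circ\|\ge1/(4N)$ by \eqref{posit}. Normalization then gives a $(d,t',CN^{-2})$-family whose values at $t'$ lie in $[0,4/N]$. Step i), applied at $t'$, completes the proof.
\end{prf}

\begin{lemma}\label{Lno}
There is an integer $C_2$ such that, for every $d\ge0$, no $(d,1,\xi)$-family exists with $\xi\le1/\tow(C_2(d+1))$.
\end{lemma}

\begin{prf}
Consider first a $(d,t_*,\xi')$-family, and let $S=\max_{\mathcal P}\max_U|P|$. By \eqref{U} and \eqref{mp}, $S\le\kappa S+C\xi'$. Expanding $P$ about the centre of $U$ and using Cauchy's estimates gives $\|P\|\le C^{d+1}\max_U|P|$. Hence $\xi'\ge C^{-d-1}$.

For large $\ell$, apply Lemma \ref{Lred} with $N=\lfloor\tow(\ell-1)^{1/7}\rfloor$. It turns an error $1/\tow(\ell)$ into an error of at most $1/\tow(\ell-2)$. The degree cannot fall below zero, so at most $d+1$ applications produce a family at $t_*$. Its error is at most $1/\tow((C_2-2)(d+1))$. For large $C_2$ this is less than $C^{-d-1}$, a contradiction.
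\end{prf}

\begin{theorem}[Lower bound for local sets and tubes]\label{T3}
Consider a chain of identical subsystems with $\Phi$ Schur, $G(1)=1$ and \eqref{N}. There is an integer $C_3$ with the following property. Let $\mathbb S(0),\dots,\mathbb S(M)$ be $r$-local sets, not necessarily convex, and let $R_0,R_1>0$ satisfy
\[
R_0\Ball\subseteq\mathbb S(0),\qquad\mathcal A\mathbb S(k)\subseteq\mathbb S(k+1)\quad(k<M),\qquad\mathbb S(k)\subseteq R_1\Ball\quad(k\le M).
\]
Then
\[
R_1/R_0\ge\xi_r\,e^{\xi_rM},\qquad\xi_r=1/\tow(C_3r).
\]
\end{theorem}

\begin{prf}
The claim is trivial for $M\le r$, so let $M>r$. Restrict all sets to zero references, and let $\mathcal A$ act on the states alone. Write $W_i=\{i-r+1,\dots,i\}$ for $r\le i\le M$.

\textit{i) Reduction to polytopes.} Let $\mathcal R_0=R_0\Ball$. Let $\mathcal R_{k+1}$ consist of the states whose restriction to each $W_i$ lies in the projection of $\mathcal A\mathcal R_k$ on $W_i$. Each $\mathcal R_k$ is a symmetric $r$-local polytope. Since $\mathbb S(k)$ is $r$-local, induction gives $\mathcal R_k\subseteq\mathbb S(k)$.

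For a linear functional $f$ of the states in $W_i$, put $H_{k,i}(f)=\max_{\mathcal R_k}f$. Note that $\mathcal R_{k+1}$ and $\mathcal A\mathcal R_k$ have the same projection on each window.

Let $i>r$. Suppose that a vector indexed by $W_{i-1}\cup W_i$ agrees with $z'\in\mathcal R_k$ on $W_{i-1}$ and with $z''\in\mathcal R_k$ on $W_i$. The state that equals $z'$ up to node $i-1$ and $z''$ from node $i-r+1$ onwards is well defined. Each of its windows is a window of $z'$ or of $z''$, so it belongs to $\mathcal R_k$.

Therefore $H_{k+1,i}(f)$ is the maximum of $f\circ\mathcal A$ subject to just these two window constraints. By linear programming duality, there are $f_0$ on $W_i$ and $f_1$ on $W_{i-1}$ with
\begin{equation}\label{dual}
f\circ\mathcal A=f_0+f_1,\qquad H_{k+1,i}(f)=H_{k,i}(f_0)+H_{k,i-1}(f_1).
\end{equation}

\textit{ii) Passage to polynomials.} Let $Z^j=G(\lambda)^{j-1}(\lambda I-\Phi)^{-1}\Psi$. Then $(\mathcal AZ)^j=\lambda Z^j$ for $j\ge2$. With $\chi=\det(\lambda I-\Phi)$, associate to a functional $f$ on $W_i$ the function
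\[
\Pi_f=\chi^r\,G^{r-i}f(Z).
\]
It is a real polynomial of degree at most $d=\nu r-1$. Since $G(1)=1$, \eqref{dual} gives
\begin{equation}\label{pol}
\Pi_f=\psi_0^1\,\Pi_{f_0}+\psi_1^1\,\Pi_{f_1}.
\end{equation}

For $0\le k\le M-r$ and $k+r\le i\le M$, let $\mathcal P_{k,i}=\{\Pi_f:H_{k,i}(f)\le1\}$. By \eqref{dual}, \eqref{pol} and induction on $k$, $H_{k,i}(f)=0$ implies $\Pi_f=0$. As $H_{k,i}$ is a seminorm, $\mathcal P_{k,i}$ is compact.

Let $k\ge1$ and $P\in\mathcal P_{k,i}$. Choose weights $p_j\ge H_{k-1,i-j}(f_j)$ with sum $1$. Then $P=\sum_jp_j\psi_j^1P_j$ for some $P_j\in\mathcal P_{k-1,i-j}$.

\textit{iii) Conclusion.} Let $\xi=1/\tow(C_2\nu r)$ and $\mathcal P=\bigcup_{k,i}e^{\xi k}\mathcal P_{k,i}$, and put $\Lambda=\max_{\mathcal P}\|P\|$. Members with $k\ge1$ satisfy \eqref{fam} at $t=1$ with error at most $(1-e^{-\xi})\Lambda\le\xi\Lambda$. Members with $k=0$ have norm at most $C^r/R_0$, and we give them zero children. By Lemma \ref{Lno}, $\mathcal P/\Lambda$ is not a $(d,1,\xi)$-family. Hence $C^r/R_0>\xi\Lambda$.

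On the other hand, $f=\Upsilon z^M/(CR_1)$ satisfies $H_{M-r,M}(f)\le1$, and $\Pi_f=(\chi G)^r/(CR_1)$. So $\Lambda\ge e^{\xi(M-r)}c^r/R_1$, and
\[
R_1/R_0\ge\xi\,C^{-r}e^{\xi(M-r)}.
\]
The theorem follows for large $C_3$.
\end{prf}

\begin{corollary}[Optimal window length]\label{Cor}
Consider a chain of identical subsystems that satisfy Assumptions \ref{A1} and \ref{A2} and condition \eqref{N}. For all sufficiently large $M$,
\[
c\log^*M\le r_\eps(M)\le C(\eps^{-2}+\log^*M).
\]
The lower bound holds for every tube as in Theorem \ref{T3} with $R_1/R_0\le e^{\sqrt M}$.
\end{corollary}

\begin{prf}
The upper bound is Theorem \ref{T1}. By Lemma \ref{Lsm}, a set satisfying \eqref{goal} is a constant tube with $R_1/R_0\le C$. If $\tow(C_3r)\le M^{1/4}$, Theorem \ref{T3} gives $R_1/R_0\ge M^{-1/4}e^{M^{3/4}}>e^{\sqrt M}$ for large $M$. Hence $\tow(C_3r)>M^{1/4}$, which gives $r\ge c\log^*M$.
\end{prf}

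The last result shows that overlap matters, and that a hypothesis such as \eqref{N} is needed.

\begin{proposition}[Disjoint clusters]\label{P1}
Consider a chain of identical subsystems under Assumptions \ref{A1} and \ref{A2}, cut into consecutive clusters of $n$ subsystems. Let $h_n$ be the impulse response of $G^n$.
\begin{enumerate}
\item[(a)] If an invariant set is a product over the clusters and lies between $R_0\Ball$ and $R_1\Ball$, then $R_1/R_0\ge\|h_n\|_1^{\lfloor M/n\rfloor-1}$. Under \eqref{N}, $\|h_n\|_1\ge1+e^{-Cn}$, so a bounded ratio requires $n\ge c\log M$ for large $M$.
\item[(b)] If $(\Phi,\Psi,\Upsilon)$ is minimal and $h_n\ge0$ for some $n$, then $r_\eps(M)\le C\eps^{-2}$ for all $M$.
\end{enumerate}
\end{proposition}

\begin{prf}
(a) Restrict to zero references. The factor of each cluster must be invariant under every input sequence with values in the output range of the preceding factor. So the diameter of this range grows by at least the factor $\|h_n\|_1$ per cluster. This gives the first claim. Under \eqref{N},
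\[
2\sum_kh_n^-(k)t_*^{-k}\ge|G(\lambda_*)|^n-G(t_*)^n\ge e^{-Cn}.
\]
Also $|h_n(k)|\le C^n\rho_1^k$ for a fixed $\rho_1\in(\rho_G,t_*)$. Hence the terms with $k\le C'n$ supply at least half of this bound, if $C'$ is large. It follows that $\|h_n\|_1-1=2\sum_kh_n^-(k)\ge e^{-Cn}$, with a larger $C$.

(b) For each cluster, let $\mathbb K$ be the closure of the set of states $x$ reachable from zero with inputs in $(1-\eps/2)\mathbb I$. This set is convex and contains the corresponding equilibria. It contains $c\Ball$, because $G^n$ has no pole-zero cancellation and the cluster is therefore controllable. Since $h_n\ge0$ has sum $1$, the output of a full cluster lies in $(1-\eps/2)\mathbb I$ on $\mathbb K$. So the product of these sets is invariant when $g^0\in(1-\eps/2)\mathbb I$.

In Algorithm 1, take $T_1=T_0$ and replace condition 3) by membership of $x(T_0)$ in this product. For $k\ge T_0$, Lemma \ref{Lsm} places each cluster within $C/\sqrt{T_0}$ of the equilibrium for its current input. Admissibility and invariance follow as in part ii) of the proof of Theorem \ref{T1}. The inclusion of $(1-\eps)\mathbb O$ follows from \eqref{seven} and the convexity of $\mathbb K$.
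\end{prf}

\begin{remark}
For finite impulse responses, \eqref{N} and case (b) are nearly complementary. Suppose that a real polynomial $f$ has its first two and last two coefficients positive, and that $|f(\zeta)|<f(|\zeta|)$ off the nonnegative axis. Then all large powers of $f$ have positive coefficients \cite{DA2}; see \cite{MS} for a complete characterization of eventual nonnegativity. For subsystems that satisfy neither \eqref{N} nor (b), only the upper bound is claimed.
\end{remark}

\section{Case study}\label{S4}
\subsection{Description}

Consider $M$ tanks in series. In deviation variables, tank $i$ has level $v^i$ and outflow $y^i$. The outflow is set by a proportional level controller with a delay of one sample:
\[
v^i(k+1)=v^i(k)+y^{i-1}(k)-y^i(k),\qquad y^i(k+1)=K\,(v^i(k)-g^i),\qquad0<K<1 .
\]
The constraints are $|y^i|\le1/2$, $|g^i|\le1$ and $|v^i|\le1+1/(2K)$. The equilibrium for an inflow $q$ is $y^i=q$, $v^i=g^i+q/K$, so Assumption \ref{A2} holds. Moreover
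\[
G(\lambda)=\frac K{\lambda^2-\lambda+K},\qquad|G(e^{\ii\theta})|^{-2}=1+\frac2{K^2}(1-\cos\theta)\big(1-K(1+2\cos\theta)\big).
\]
Thus Assumption \ref{A1} holds exactly when $K<1/3$.

\subsection{Results}

For $K\le1/4$ the poles are positive, the impulse response is nonnegative, and Proposition \ref{P1}(b) applies. For $1/4<K<1/3$ the poles are complex, and Corollary \ref{Cor} applies.

For $K>1/3$ the peak gain $\|G\|_\infty$ exceeds $1$. We have $\|h_M\|_1\ge\|G\|_\infty^M$ and $|h_M(k)|\le C^M\rho^k$, so $\max_k|h_M(k)|$ grows exponentially. The initial state $z^1=\Psi$, with all other variables zero, produces $y^M(k)=h_M(k+1)$. So the centralized MOAS itself shrinks exponentially. Table \ref{Tab} collects the three cases.

\begin{table}[h]
\centering
\caption{The tank cascade for fixed $\eps$ and $M\to\infty$}\label{Tab}
\begin{tabular}{|c|c|c|}
\hline
Gain & Largest ball about $0$ in $\mathbb O$ & $r_\eps(M)$\\
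\hline
$0<K\le1/4$ & radius bounded below & $O(1)$\\
$1/4<K<1/3$ & radius bounded below & $\Theta(\log^*M)$\\
$1/3<K<1$ & radius exponentially small & not considered\\
\hline
\end{tabular}
\end{table}

For example, take $K=0.3$. The values of the impulse response at $k=9,\dots,12$ are $-0.0024$, $-0.00357$, $-0.00285$ and $-0.001779$. Hence $\|h_1\|_1>1.02$. By Proposition \ref{P1}(a), a ball about the origin inside an admissible invariant product of single-tank sets has radius $O(1.02^{-M})$. This applies to the sets of \cite{ADP}, however the upstream sets are adjusted.

\subsection{Discussion}

\begin{itemize}
\item An arbitrarily small underdamping is enough to make every fixed window length exponentially conservative. The centralized MOAS still contains a ball of fixed radius.
\item Time-varying tubes, as used in dynamic constraint tightening, do not remove this loss if their sections are local sets with a fixed window length.
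\item The lower bound concerns sets in the sense of Definition \ref{D1}. It does not cover certificates with auxiliary variables, or governors that use no invariant set or tube.
\item The results are asymptotic, and the constants have not been optimized. They deteriorate as $K\to1/3$, and the upper bound does not cover $K=1/3$.
\end{itemize}

\section{Conclusions}\label{S5}

For cascades with unit-gain scalar coupling that satisfy Assumptions \ref{A1} and \ref{A2}, the centralized MOAS can be replaced, up to any fixed relative margin, by an invariant polytope with windows of length $O(\log^*M)$. The associated governor is recursively feasible and reaches references that are admissible with a margin in finite time. For identical chains that satisfy \eqref{N}, no smaller order is possible, even with nonconvex or time-varying local sets. On these chains the exponential loss of product constructions is shared by every fixed window length, and windows of order $\log^*M$ remove it. Vector coupling signals and the optimal dependence on $\eps$ remain open.

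\end{document}
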